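# The Worst-Case Error of Multi-dimensional Super-resolution Occurs Only Along Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $n$ point sources in $\mathbb R^k$ are located from band-limited Fourier data, bounded noise can be amplified by $SRF^{2n-2}$, where $SRF$ is the super-resolution factor. We show that this amplification occurs in only one direction. Fix $n,k\ge2$, and let the sources lie in a fixed ball, separated by a large enough multiple of the computational resolution limit for support recovery. Then every $n$-sparse measure in that ball which fits the data is supported near analytic arcs through the true sources, and across these arcs the amplification is $O(SRF^{n-1})$. No general position is assumed. An explicit family of positive measures shows that the exponent $n-1$ cannot be lowered. A larger bound, also sharp, holds down to a constant multiple of the limit for number detection. We further show that, for large $SRF$, the two limits are attained only by tight clusters lying on an arc that is smooth at the Rayleigh scale, and that such clusters with equal amplitudes do attain them. Finally, we find the worst-case order of the location error after projection onto the best subspace of each dimension. Throughout, sharpness is up to constants depending on $n$ and $k$.

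## 1 Introduction

The criteria of Abbe and Rayleigh describe an imaging system with cutoff frequency $\Omega$ by a single length, of order $\pi/\Omega$. When the data are processed numerically, the attainable resolution also depends on the noise level $\sigma$, the smallest amplitude $m_{\min}$ and the number $n$ of sources. For sources on a one-dimensional grid this dependence was quantified by Donoho [6] and by Demanet and Nguyen [3]. Batenkov, Goldman and Yomdin [2] obtained minimax errors off the grid. Liu and Zhang [15] showed that the computational resolution limits for number detection and support recovery have the orders $\frac1\Omega(\frac{\sigma}{m_{\min}})^{1/(2n-2)}$ and $\frac1\Omega(\frac{\sigma}{m_{\min}})^{1/(2n-1)}$.

In [16], Liu and Zhang carried these results to $\mathbb R^k$ by projecting onto subspaces. If the minimum separation $d_{\min}$ exceeds a constant multiple of the second limit, they prove that the locations $\hat y_j$ of any $n$-sparse measure fitting the data satisfy

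$$
|\hat y_j-y_j|\le \frac{C(k,n)}{\Omega}\,SRF^{2n-2}\frac{\sigma}{m_{\min}},\qquad SRF=\frac{\pi}{\Omega d_{\min}}. \tag{1.1}
$$

The constants were improved by Liu and Ammari [14] in the plane, and by Huang, Li and Liu [8] for number detection in general dimension. The exponents are already attained by collinear sources.

Other configurations can behave better. Poon and Peyré [18] studied the role of geometry for positive sources. Kunis and Nagel [9] and Li [12] bounded the smallest singular value of multivariate Fourier matrices. Diab and Batenkov [4, 5] found the scaling of all singular values in terms of the cluster geometry, observed numerically that collinear clusters are the worst, and proved on-grid minimax bounds with the one-dimensional exponent. To our knowledge, the bounds available for arbitrary configurations all treat the location error as a ball.

In this paper we determine how far that ball can be reduced. Under a separation condition of the same order as in [16], each source $y_j$ lies on an analytic arc $\Gamma_j$, depending only on the true locations, such that

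$$
\operatorname{dist}(\hat y_j,\Gamma_j)\le \frac{C}{\Omega}\,SRF^{\,n-1}\frac{\sigma}{m_{\min}}. \tag{1.2}
$$

Thus in $k-1$ of the $k$ directions the amplification in (1.1) can be replaced by its square root. We construct examples attaining (1.1) and (1.2) simultaneously. Both the estimate and the examples extend to the range between the two resolution limits, where individual sources can no longer be matched. The same arguments identify the configurations that attain the limits. They also show how much (1.1) improves after a subspace projection, and that recovery from two separate projections in the plane does not achieve (1.2).

The closest earlier idea is due to Akinshin, Goldman and Yomdin [1]. In one dimension they showed that the error set, in the space of all amplitudes and locations, is stretched along a *Prony curve*, with successive widths differing by one power of the cluster size. Our arcs lie in physical space, and the gap is $n-1$ powers. Our examples combine motion along a Prony curve, that is, Gauss–Radau quadrature [7], with a deformation of the arc.

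The upper bound uses polynomials vanishing on the sources, as in the multivariate Prony method [10], and interpolants of small norm, as in [12, 13]. The main new ingredient is Lemma 4.2. It bounds the *product* of the norms of a Lagrange polynomial and of $k-1$ vanishing polynomials by the quantity that usually bounds the Lagrange polynomial alone.

### 1.1 Organization of the paper

Section 2 states the results and Section 3 proves them. Section 4 is an appendix containing three lemmas on polynomials.

## 2 Main results on the location error in multi-dimensions

We use the model of [16] and measure lengths in units of $1/\Omega$, so that $\Omega=1$. Let $n,k\ge2$, let $|\cdot|$ be the Euclidean norm, and put $B=\{x\in\mathbb R^k:|x|<(n-1)\pi/2\}$. The source is

$$
\mu=\sum_{j=1}^n a_j\delta_{y_j},\qquad a_j\in\mathbb C\setminus\{0\},\quad y_j\in B\ \text{distinct}.
$$

A *measurement* of $\mu$ is a function

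$$
Y(\omega)=\mathcal F\mu(\omega)+W(\omega)=\sum_{j=1}^n a_je^{\mathrm i y_j\cdot\omega}+W(\omega),\qquad |\omega|\le1,\quad \|W\|_\infty<\sigma .
$$

We write

$$
m=\min_j|a_j|,\qquad d=\min_{i\ne j}|y_i-y_j|=\frac{\pi}{SRF},\qquad \varepsilon=\frac\sigma m,\qquad \eta=\frac{\varepsilon}{d^{2n-2}}. \tag{2.1}
$$

The right side of (1.1) is of order $\eta$. The limit for support recovery corresponds to $\eta\asymp d$, and the limit for number detection to $\eta\asymp1$.

The letters $c$ and $C$ denote positive constants depending only on $n$ and $k$, which may change between occurrences. A subscript indicates a further dependence. We do not track these constants, and we do not address the conjectures in [16] about their dependence on $n$.

**Definition 2.1.** A measure $\hat\mu=\sum_l\hat a_l\delta_{\hat y_l}$ is *admissible* for $Y$ if it has at most $n$ supports, all in $B$, and $\sup_{|\omega|\le1}|\mathcal F\hat\mu(\omega)-Y(\omega)|<\sigma$. It is *within the $d/2$-neighborhood* of $\mu$ if it has $n$ supports that can be labeled so that $|\hat y_j-y_j|<d/2$ for all $j$. The *uncertainty set* $U(\mu,\sigma)$ consists of the supports of all admissible measures, for all measurements of $\mu$.

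### 2.1 The shape of the uncertainty set

**Definition 2.2.** A *$\rho$-regular arc centered at $y$* is a curve

$$
\gamma(t)=y+tv+\varphi(t),\qquad -\rho<t<\rho,
$$

where $v$ is a unit vector, $\varphi(t)\in v^\perp$, and $\varphi(0)=\varphi'(0)=0$. We require that $\varphi$ extend holomorphically to the disc $|t|<\rho$, with $|\varphi'|\le1$ there.

**Theorem 2.3.** *There are numbers $\rho_j\in(0,1]$ and $\rho_j$-regular arcs $\Gamma_j$ centered at $y_j$, depending only on $y_1,\dots,y_n$, such that the following holds for every measurement and every admissible measure $\hat\mu$.*

*(i) If $\eta\le c$, then $\hat\mu$ has exactly $n$ supports, and for each support $x$ there is $j$ with*

$$
|x-y_j|\le C\rho_j^2\,\eta,\qquad \operatorname{dist}(x,\Gamma_j)\le C\eta\,\bigl(d+|x-y_j|\bigr)^{n-1}. \tag{2.2}
$$

*(ii) If $\eta\le cd$, then $\hat\mu$ is within the $d/2$-neighborhood of $\mu$. After relabeling, (2.2) holds with $x=\hat y_j$, and*

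$$
\operatorname{dist}(\hat y_j,\Gamma_j)\le C\eta d^{n-1}=\frac{C\varepsilon}{d^{n-1}},\qquad |\hat a_j|\ge cm. \tag{2.3}
$$

The factor $\rho_j^2$ shows that an arc can be short or sharply bent only where the whole error is small. The next theorem shows that both bounds in (2.2) are attained.

**Theorem 2.4.** *Let $K\ge1$. Suppose the sources lie in $\frac12B$, all have amplitude $m$, and form a set of diameter at most $Kd$. Suppose also that $y_j=\gamma(t_j)$, $t_1<\dots<t_n$, for a $\frac1K$-regular arc $\gamma$ centered at one of them. Let $d\le c_K$ and $Y=\mathcal F\mu$.*

*(i) If $\eta\le1$, then every point*

$$
\gamma(t_n+s)+h,\qquad 0\le s\le c_K\eta,\quad h\in\mathbb R^k,\quad |h|\le c_K\eta\,(d+s)^{n-1}, \tag{2.4}
$$

*is a support of a positive admissible measure with $n$ supports.*

*(ii) If $\eta\le d$, that measure can be chosen with $|\hat y_j-y_j|\le d/4$ and $\hat a_j\ge m/2$ for all $j$, the point (2.4) being $\hat y_n$.*

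*(iii) If $\eta\ge C_K$, there is a positive admissible measure with $n-1$ supports.*

The set (2.4) has length of order $\eta$ and contains a ball of radius of order $\eta(d+\eta)^{n-1}$. Hence no choice of regular arcs improves (2.2). The two theorems also give, for $d\le c$ and $\eta\le c$,

$$
\sup_\mu\ \operatorname{vol}U(\mu,\sigma)\asymp\eta^k\,(d+\eta)^{(k-1)(n-1)},
$$

where the supremum is over sources with the given $d$ and $m$. The balls in (1.1) have volume of order $\eta^k$.

**Remark 2.1.** The function $Y$ in Theorem 2.4 is also a measurement of each measure in (ii), and these measures have essentially the same separation and amplitudes as $\mu$. The lower bound therefore applies to every reconstruction method, even if positivity is known. In case (iii), adding a sufficiently weak source at an arbitrary point gives $U(\mu,\sigma)=B$. So the order of the hypothesis in Theorem 2.3(i) is optimal too.

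**Remark 2.2.** Let $\eta\le cd$ with $c$ small enough, and let $\hat\mu$ be admissible. Then $Y$ is a measurement of $\hat\mu$ for which $\mu$ is admissible, and by part (ii) the roles of the two measures can be exchanged in Theorem 2.3. The true sources thus lie within $C\eta d^{n-1}$ of arcs built from $\hat\mu$ alone.

### 2.2 Configurations that attain the computational resolution limits

The lower bounds in [16] use collinear sources. We now ask which other configurations are as hard, up to a factor $\theta$.

**Theorem 2.5.** *There is $c_*=c_*(n,k)>0$ with the following property. Let $0<\theta\le1$ and $d<c_*^2\theta$. Suppose that, for some measurement, one of the following holds.*

- *(a) $\eta\le1/\theta$, and some admissible measure has fewer than $n$ supports.*
- *(b) $\eta\le d/\theta$, and some admissible measure is not within the $d/2$-neighborhood of $\mu$.*
- *(c) $\eta\le1$, and some admissible measure has a support at distance at least $\theta\eta$ from every source.*

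*Then, for some $j$, all the sources lie within $d/(c_*\sqrt\theta)$ of $y_j$ and on a single $c_*\sqrt\theta$-regular arc centered at $y_j$.*

Conversely, take any source as in Theorem 2.4. The point $\gamma(t_n+s)$ is at distance at least $s$ from every $y_j$. So each of (a), (b) and (c) occurs for a suitable $\sigma$, with $\theta$ depending only on $n,k,K$. For equal amplitudes, small $d$ and sources in $\frac12B$, this characterizes the extremal configurations.

### 2.3 The error after projection onto a subspace

The proof of (1.1) in [16] estimates $\mathcal P_Q(\hat y_j-y_j)$, where $\mathcal P_Q$ is the orthogonal projection onto a subspace $Q$. We determine how much the best choice of $Q$ can gain. For $\eta\le cd$ and $0\le r\le k-1$, define

$$
\mathcal E_r=\max_j\inf_{\dim Q=k-r}\sup_{Y,\hat\mu}|\mathcal P_Q(\hat y_j-y_j)|,\qquad
\mathcal E_r^{\rm com}=\inf_{\dim Q=k-r}\max_j\sup_{Y,\hat\mu}|\mathcal P_Q(\hat y_j-y_j)|.
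$$

The suprema run over measurements and admissible measures, labeled as in Theorem 2.3(ii). In $\mathcal E_r$ each source has its own subspace, while in $\mathcal E_r^{\rm com}$ the subspace is common to all.

**Theorem 2.6.** *If $\eta\le cd$, then for $0\le r\le k-1$,*

$$
\mathcal E_r\le C\bigl(\eta^{r+1}+\eta d^{n-1}\bigr),\qquad \mathcal E_r^{\rm com}\le C\eta\,d^{\min(r,n-1)}. \tag{2.5}
$$

*For all $d,m,\sigma$ with $d\le c$ and $\eta\le cd$, there is a positive source with these parameters for which both inequalities are reversed for every $r$, with $C$ replaced by $c$.*

So a common hyperplane gains exactly one power of $SRF$ in the worst case. An individual hyperplane gains $n-1$ powers once $\eta\le d^{n-1}$. The case $r=1$, $\eta\asymp d$ shows that for $n\ge3$ the arcs in (2.3) cannot be replaced by straight lines.

### 2.4 Remark on recovery from two projections

Let $k=2$ and let $\mathcal L$ be a finite set of lines through the origin. A *two-projection method* selects two lines of $\mathcal L$, possibly depending on the data. It applies to the data on each line a one-dimensional solver that is exact on noiseless data of $n$ sources in $B$. It then returns $n$ points having the two recovered sets as projections. The planar support recovery algorithm of [16] has this form. Such methods can lose the whole gain in (1.2).

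**Proposition 2.7.** *Let $k=2$, $d\le c$ and $\eta\le cd$. There are a source with these parameters, supported on a line $\Lambda$, and a measurement of it with the following property. Every two-projection method returns a point at distance at least $c_{\mathcal L}\eta$ from $\Lambda$, whereas every admissible measure is supported within $C\eta d^{n-1}$ of $\Lambda$.*

## 3 Proof of main results

Let $\Pi_N$ be the space of real polynomials on $\mathbb R^k$ of degree at most $N$, and let $\|f\|$ be the Euclidean norm of the coefficient vector of $f$. All degrees below are at most $2n+1$. Hence $\|fg\|\le C\|f\|\|g\|$, and rotations and bounded translations change the norm by bounded factors. Since $d\le(n-1)\pi$, a hypothesis of the form $\eta\le cd$ implies one of the form $\eta\le c$.

For $i\ne j$, put $\ell_{ij}(x)=(x-y_i)\cdot(y_j-y_i)/|y_j-y_i|^2$. Then

$$
\ell_{ij}(y_i)=0,\qquad |\ell_{ij}(x)-1|\le |x-y_j|/d,\qquad \|\ell_{ij}\|\le C/d. \tag{3.1}
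$$

Let $I$ be the set of polynomials in $\Pi_{n+1}$ vanishing at all the sources. Let $L_j\in\Pi_n$ be the polynomial of least norm that equals $1$ at $y_j$ and $0$ at the other sources.

Apply Lemmas 4.2 and 4.3 to the points $y_i-y_j$, $i\neq j$, and translate back. This gives $\rho_j\in(0,1]$, a $\rho_j$-regular arc $\Gamma_j$ parametrized by $\gamma_j(t)=y_j+tv_j+\varphi_j(t)$, and a map $g_j=(g_{j,1},\dots,g_{j,k-1})$ with components in $I$, such that

$$
\|L_j\|\le C\rho_j\prod_{i\ne j}|y_i-y_j|^{-1},\qquad \|g_{j,a}\|\le C/\rho_j, \tag{3.2}
$$

$$
\bigl|x-\gamma_j\bigl(v_j\cdot(x-y_j)\bigr)\bigr|\le2|g_j(x)|\qquad\text{if }|x-y_j|<\rho_j. \tag{3.3}
$$

Set $\eta_*=\varepsilon\max_j\|L_j\|^2$. By (3.2), $\eta_*\le C\eta$.

### 3.1 Proofs of results for the uncertainty set

**Lemma 3.1.** *Let $\hat\mu$ be admissible. If $\eta_*\le c$, then $\hat\mu$ has exactly $n$ supports, and each support $x$ can be assigned an index $j$ such that*

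$$
|g(x)|\le C\varepsilon\,\|g\|\,\|L_j\|\,|L_j(x)|\quad\text{for all }g\in I, \tag{3.4}
$$

$$
|x-y_j|\le C\varepsilon\|L_j\|^2. \tag{3.5}
$$

*If $\eta_*\le cd$, the assignment is a bijection and $|x-y_j|<d/2$.*

*Proof.* Let $M=(L_i(\hat y_l))_{i,l}$, $A=\operatorname{diag}(a_i)$ and $\hat A=\operatorname{diag}(\hat a_l)$. Since $|\mathcal F(\hat\mu-\mu)|<2\sigma$ on the unit ball, Lemma 4.1 gives

$$
G:=M\hat AM^T=\Bigl(\int L_iL_j\,\mathrm d\hat\mu\Bigr)_{i,j}=A+E,\qquad |E_{ij}|\le C\sigma\|L_i\|\|L_j\|.
$$

Give $\mathbb C^n$ the norm $\max_i|z_i|/\|L_i\|$. The operator norm of $A^{-1}E$ is then at most $C\varepsilon\sum_j\|L_j\|^2\le1/2$. Hence $G$ is invertible. It follows that $\hat\mu$ has $n$ supports and that $M$ and $\hat A$ are invertible.

Let $g\in I$ and $b_i=\int L_ig\,\mathrm d\hat\mu$. Since $\int L_ig\,\mathrm d\mu=0$, Lemma 4.1 gives $|b_i|\le C\sigma\|L_i\|\|g\|$. Put $z=G^{-1}b$. Then $M\hat AM^Tz=b=M\hat A\,(g(\hat y_l))_l$. Cancelling $M\hat A$, and estimating $z$ in the norm above, we get

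$$
g(\hat y_l)=\sum_iz_iL_i(\hat y_l)\ \ \text{for all }l,\qquad |z_i|\le C\varepsilon\|g\|\|L_i\|. \tag{3.6}
$$

Assign to a support $x$ an index $j$ maximizing $\|L_j\||L_j(x)|$. Then (3.4) follows from (3.6). Also $L_j(x)\ne0$, because $M$ has no zero column. For a unit vector $u$, the polynomial

$$
f_{j,u}(y)=u\cdot(y-y_j)\,L_j(y)
$$

belongs to $I$ and has norm at most $C\|L_j\|$. Inserting it in (3.4) and dividing by $|L_j(x)|$ proves (3.5).

Now let $\eta_*\le cd$. There is a unit vector $u$ with $|u\cdot(y_i-y_j)|\ge c_0d$ for all $i\ne j$, where $c_0=c_0(n,k)>0$. Indeed, for small $c_0$ each pair excludes less than a fraction $n^{-2}$ of the sphere. Applying (3.6) to $f_{1,u},\dots,f_{n,u}$ gives

$$
M\operatorname{diag}(u\cdot\hat y_l)M^{-1}=\operatorname{diag}(u\cdot y_i)+Z,\qquad |Z_{ij}|\le C\eta_* .
$$

For small $c$ the Gershgorin discs of the right side are disjoint. So for each $i$ there is $l$ with $|u\cdot(\hat y_l-y_i)|\le C\eta_*$. By (3.5) and the choice of $u$, the index assigned to $\hat y_l$ must be $i$. The assignment is therefore onto, hence bijective, and (3.5) gives $|x-y_j|<d/2$. ∎

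**Proof of Theorem 2.3.** Let $x$ be a support of $\hat\mu$ and $j$ its index from Lemma 3.1. By (3.5) and (3.2),

$$
|x-y_j|\le C\rho_j^2\eta\le\rho_j/2 .
$$

We next bound $L_j(x)$. Let $P_j=\prod_{i\ne j}\ell_{ij}$. The polynomial $L_j-P_j$ lies in $I$ and has norm at most $Cd^{-(n-1)}$. By (3.4),

$$
|L_j(x)-P_j(x)|\le C\eta|L_j(x)|\le\tfrac12|L_j(x)|.
$$

Together with (3.1), this yields

$$
|L_j(x)|\le2|P_j(x)|\le2\bigl(1+|x-y_j|/d\bigr)^{n-1}. \tag{3.7}
$$

By (3.2) we have $\|g_{j,a}\|\|L_j\|\le Cd^{-(n-1)}$, since the factors $\rho_j$ cancel. Applying (3.4) to each $g_{j,a}$, and using (3.3) and (3.7), we obtain

$$
\bigl|x-\gamma_j\bigl(v_j\cdot(x-y_j)\bigr)\bigr|\le \frac{C\varepsilon}{d^{n-1}}\Bigl(1+\frac{|x-y_j|}{d}\Bigr)^{n-1}=C\eta\bigl(d+|x-y_j|\bigr)^{n-1}. \tag{3.8}
$$

This proves (i).

If $\eta\le cd$, Lemma 3.1 lets us label the supports so that $\hat y_j$ has index $j$ and $|\hat y_j-y_j|<d/2$. The first bound in (2.3) follows. Moreover, (3.7) gives $|L_j(\hat y_j)|\le C$, so

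$$
|g(\hat y_j)|\le C\varepsilon\|g\|\|L_j\|\qquad\text{for all }g\in I. \tag{3.9}
$$

Taking $g=f_{i,u}$ with $i\ne j$ gives $|\hat y_j-y_i||L_i(\hat y_j)|\le C\eta$. Hence all entries of $M$ are bounded by $C$. In the spectral norm, $\|E\|\le C\eta m\le m/2$, so $\|G^{-1}\|\le2/m$. The identity $\hat A^{-1}=M^TG^{-1}M$ now gives $|\hat a_j|\ge cm$. ∎

**Proof of Theorem 2.4.** For real $t$ we have $|\gamma'(t)|\le\sqrt2$, and $t$ is the coordinate of $\gamma(t)-\gamma(0)$ along $v$. Hence $|t_i|\le Kd$, and $d/\sqrt2\le|t_i-t_l|\le Kd$ for $i\ne l$. Define

$$
p(t)=\prod_i(t-t_i),\qquad \beta=\Bigl(\sum_ip'(t_i)^{-2}\Bigr)^{-1},\qquad \alpha_i=\frac{\beta}{p'(t_i)^2},\qquad S(t)=\sum_i\frac{\alpha_i}{t-t_i},
$$

and put $q=pS$. Then $\sum_i\alpha_i=1$, $\alpha_i\ge c_K$, and $c_Kd^{2n-2}\le\beta\le C_Kd^{2n-2}$.

The function $S$ decreases from $+\infty$ to $-\infty$ on each $(t_i,t_{i+1})$, and from $+\infty$ to $0$ on $(t_n,\infty)$. So $q$, a monic polynomial of degree $n-1$, has one simple zero in each $(t_i,t_{i+1})$. Also,

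$$
q(t_n+s)\ge\alpha_n\prod_{i<n}(t_n+s-t_i)\ge c_K(d+s)^{n-1}\qquad(s\ge0). \tag{3.10}
$$

*Construction.* Let $\eta\le1$, $0\le s\le c_1\eta$ and $|h|\le c_1\eta(d+s)^{n-1}$, where $c_1=c_1(n,k,K)$ will be taken small. Put

$$
\lambda=\frac{p(t_n+s)}{q(t_n+s)},\qquad u=\frac{h}{q(t_n+s)},\qquad p_\lambda=p-\lambda q .
$$

From the formula for $S$ we get $s\le\lambda\le s/\alpha_n$. With (3.10), this gives

$$
\lambda+|u|\le C_Kc_1\eta. \tag{3.11}
$$

For $\lambda>0$ the zeros of $p_\lambda$ are the solutions of $S=1/\lambda$. They are $\tau_i\in(t_i,t_{i+1})$ for $i<n$, and $\tau_n=t_n+s$. For $\lambda=0$ they are $\tau_i=t_i$. Comparing coefficients gives $\sum_i(\tau_i-t_i)=\lambda$, so $0\le\tau_i-t_i\le\lambda$.

The polynomial

$$
H=p_\lambda'q-p_\lambda q'=p'q-pq'=\sum_i\alpha_i\prod_{l\ne i}(t-t_l)^2
$$

is positive on $\mathbb R$. It satisfies $H(\tau_i)=p_\lambda'(\tau_i)q(\tau_i)$ and $H(t_i)=p'(t_i)q(t_i)=\beta$. Define

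$$
\hat\mu=m\sum_{i=1}^n\frac{\beta}{H(\tau_i)}\,\delta_{\hat y_i},\qquad \hat y_i=\gamma(\tau_i)+q(\tau_i)\,u. \tag{3.12}
$$

This measure is positive, and $\hat y_n=\gamma(t_n+s)+h$. For small $d$ and $c_1$, all zeros of $p$, $q$ and $p_\lambda$ lie in $|t|\le1/(4K)$, and all $\hat y_i$ lie in $B$. The $\hat y_i$ are distinct, because $t\mapsto t+q(t)\,u\cdot v$ is increasing on that interval.

*Admissibility.* For $|\omega|\le1$ let $\phi_u(t)=\exp\bigl(\mathrm i\omega\cdot(\gamma(t)+q(t)u)\bigr)$, which is holomorphic in $|t|<1/K$. The residue theorem gives

$$
\mathcal F\hat\mu(\omega)-\mathcal F\mu(\omega)=\frac{m\beta}{2\pi\mathrm i}\oint_{|t|=\frac1{2K}}\frac1{q(t)}\Bigl(\frac{\phi_u(t)}{p_\lambda(t)}-\frac{\phi_0(t)}{p(t)}\Bigr)\mathrm dt. \tag{3.13}
$$

Here the zeros of $p_\lambda$ contribute $\mathcal F\hat\mu(\omega)$ and those of $p$ contribute $-\mathcal F\mu(\omega)$. The zeros of $q$ contribute nothing, since $\phi_u=\phi_0$ and $p_\lambda=p$ there.

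On the circle, $|p|$, $|q|$ and $|p_\lambda|$ lie between $(4K)^{-n}$ and $1$. Also $|\phi_0|\le C$ and $|\phi_u-\phi_0|\le C|u|$. By (3.11), the modulus of (3.13) is at most

$$
C_Kmd^{2n-2}(\lambda+|u|)\le C_Kc_1\sigma .
$$

This is less than $\sigma$ for small $c_1$, which proves (i).

Suppose that $\eta\le d$. Then $\lambda+|u|\le C_Kc_1d$, so $|\hat y_i-y_i|\le\sqrt2\lambda+|u|\le d/4$. On $[t_1,t_n+d]$ we have $|H'|\le C_Kd^{2n-3}$, so $H(\tau_i)\le\beta+C_Kd^{2n-3}\lambda\le2\beta$. This proves (ii).

We record one more estimate in this case. For $0<\lambda\le d/5$, the equation $S(\tau_i)=1/\lambda$ gives $\alpha_i/(\tau_i-t_i)\le1/\lambda+2/d\le2/\lambda$. Therefore

$$
c_Ks\le\tau_i-t_i\le C_Ks\qquad\text{for all }i. \tag{3.14}
$$

For (iii), take $\hat\mu=m\sum_{q(\zeta)=0}\beta H(\zeta)^{-1}\delta_{\gamma(\zeta)}$. Since $H(\zeta)=-p(\zeta)q'(\zeta)$ at these points,

$$
\mathcal F\mu(\omega)-\mathcal F\hat\mu(\omega)=\frac{m\beta}{2\pi\mathrm i}\oint_{|t|=\frac1{2K}}\frac{\phi_0(t)}{p(t)q(t)}\,\mathrm dt .
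$$

The modulus is at most $C_Kmd^{2n-2}=C_K\sigma/\eta$, which is less than $\sigma$ for large $\eta$. ∎

### 3.2 Proof of the result for extremal configurations

**Proof of Theorem 2.5.** By Lemma 3.1, case (a) forces $\eta_*>c$, and case (b) forces $\eta_*>cd$. In case (c), either $\eta_*>c$ or $\theta\eta\le C\eta_*$. In every case $\eta_*\ge c\theta\eta$.

Choose $j$ with $\|L_j\|$ maximal. By (3.2),

$$
c\theta\eta\le\varepsilon\|L_j\|^2\le C\eta\Bigl(\rho_j\prod_{i\ne j}\frac{d}{|y_i-y_j|}\Bigr)^2 .
$$

Each factor in the parentheses is at most $1$, so each is at least $c_*\sqrt\theta$ for a suitable $c_*(n,k)$. If $d<c_*^2\theta$, it follows that

$$
|y_i-y_j|\le\frac{d}{c_*\sqrt\theta}<c_*\sqrt\theta\le\rho_j\qquad\text{for all }i.
$$

Since $g_j(y_i)=0$, (3.3) shows that every $y_i$ lies on the part $|t|<c_*\sqrt\theta$ of $\Gamma_j$. ∎

### 3.3 Proofs of results for projections

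**Proof of Theorem 2.6.**

*Upper bound for $\mathcal E_r$.* Choose $Q$ of dimension $k-r$ orthogonal to $\gamma_j'(0),\dots,\gamma_j^{(r)}(0)$. Let $t=v_j\cdot(\hat y_j-y_j)$, so that $|t|\le C\rho_j^2\eta\le\rho_j/2$. By Cauchy's estimate, the Taylor coefficient of $\gamma_j$ of order $l\ge1$ has norm at most $2\rho_j^{1-l}$. Hence

$$
|\mathcal P_Q(\gamma_j(t)-y_j)|\le4|t|\,(|t|/\rho_j)^r\le C\eta^{r+1}.
$$

Adding (3.8) gives the first bound in (2.5).

*Upper bound for $\mathcal E_r^{\rm com}$.* This quantity is nonincreasing in $r$, so we may assume $r\le n-1$. Choose $Q$ of dimension $k-r$ orthogonal to $y_2-y_1,\dots,y_{r+1}-y_1$. For a unit vector $w\in Q$, let $f(x)=w\cdot(x-y_1)$, which vanishes at $y_1,\dots,y_{r+1}$. We must show that $|f(\hat y_j)-f(y_j)|\le C\eta d^r$. By (3.1), every $\ell_{ij}(\hat y_j)$ lies in $[\frac12,\frac32]$.

If $j\le r+1$, then $g=f\prod_{i>r+1}\ell_{ij}$ lies in $I$ and has norm at most $Cd^{-(n-1-r)}$. The claim follows from (3.9).

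If $j>r+1$, put

$$
\zeta=f(y_j),\qquad P=\prod_{i\le r+1}\ell_{ij},\qquad R=\prod_{i>r+1,\ i\ne j}\ell_{ij}.
$$

The polynomial $fR$ equals $\zeta$ at $y_j$ and vanishes at the other sources. By the minimality of $L_j$,

$$
|\zeta|\,\|L_j\|\le\|fR\|\le Cd^{-(n-r-2)}.
$$

Both $\|L_j\|$ and $\|PR\|$ are at most $Cd^{-(n-1)}$. Hence the polynomial $g=(f-\zeta P)R$, which lies in $I$, satisfies $\|g\|\|L_j\|\le Cd^{-(2n-3-r)}$. By (3.9),

$$
|f(\hat y_j)-\zeta P(\hat y_j)|\le C\eta d^{r+1}.
$$

By (3.1) and (3.5),

$$
|\zeta|\,|P(\hat y_j)-1|\le C|\zeta|\,\varepsilon\|L_j\|^2/d\le C\eta d^r.
$$

Adding the last two estimates proves the claim.

*Lower bounds.* The curve $\gamma(t)=(t,t^2,\dots,t^k)$ is a $\frac14$-regular arc centered at $0$. Put sources of amplitude $m$ at $\gamma(t_j)$, where $t_j=-(n-j)d_0$. By continuity, $d_0\in[d/\sqrt2,d]$ can be chosen so that the separation is exactly $d$. Theorem 2.4 applies with $K=2n$.

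Let $\dim Q=k-r$. Then $Q$ contains a unit vector $w$ supported on the first $r+1$ coordinates. The polynomial $f(t)=w\cdot\gamma(t)$ has degree at most $r+1$, no constant term, and norm $1$.

Taking $s=0$ and $h$ parallel to $w$ in (2.4) gives a projected error of at least $c\eta d^{n-1}$ for $y_n=0$. Taking $h=0$ gives one of at least

$$
\max_{0\le s\le c_K\eta}|f(s)|\ge c\eta^{r+1},
$$

by rescaling and the equivalence of norms on polynomials. This proves the lower bound for $\mathcal E_r$, and for $\mathcal E_r^{\rm com}$ when $r\ge n-1$.

Let $r<n-1$ and $N=\max_{|t|\le nd_0}|f'(t)|$. The polynomial $f'$ has degree at most $r$, so it is determined by its values at $t_1,\dots,t_n$. Rescaling by $d_0$ gives

$$
N\ge cd^r,\qquad \max_j|f'(t_j)|\ge cN,\qquad \max_{|t|\le nd_0}|f''(t)|\le CN/d .
$$

Use the measure (3.12) with $h=0$ and $s=c_1\eta$, and take $j$ maximizing $|f'(t_j)|$. By (3.14), if $\eta/d$ is small enough,

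$$
|w\cdot(\hat y_j-y_j)|=|f(\tau_j)-f(t_j)|\ge(\tau_j-t_j)\bigl(cN-CN\eta/d\bigr)\ge c\eta d^r .\qquad∎
$$

**Proof of Proposition 2.7.** Choose a unit vector $v$ perpendicular to no line of $\mathcal L$. Let $\Lambda=\mathbb Rv$, and put sources of amplitude $m$ at $-(n-j)dv$, $1\le j\le n$. The claim about admissible measures is (3.9), applied to a linear function vanishing on $\Lambda$.

Number the lines of $\mathcal L$ by $a=1,\dots,N$. Let $\hat\mu_a$ be the measure (3.12) with $\gamma(t)=tv$, $h=0$ and $s=s_a:=c_1\eta a/N$. At $\omega=0$ the integrand in (3.13) is $\lambda/(pp_\lambda)$, whose integral vanishes. So all $\mathcal F\hat\mu_a$ agree with $\mathcal F\mu$ at the origin. We can therefore define a measurement of $\mu$ by setting $Y=\mathcal F\hat\mu_a$ on line $a$ and $Y=\mathcal F\mu$ elsewhere.

Use orthonormal coordinates $(t,z)$ in which $\Lambda=\{z=0\}$. Up to a nonzero factor, projection onto line $a$ is $t+\kappa_az$, and the numbers $\kappa_a$ are distinct. On that line the solver returns the projected supports of $\hat\mu_a$. If the method selects lines $a\ne b$ and returns points $(T_i,Z_i)$, then

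$$
\max_i(T_i+\kappa_aZ_i)=s_a,\qquad \max_i(T_i+\kappa_bZ_i)=s_b .
$$

Hence $|\kappa_a-\kappa_b|\max_i|Z_i|\ge|s_a-s_b|\ge c_1\eta/N$. ∎

## 4 Appendix

The first lemma passes from Fourier data to moments. It needs no bound on the amplitudes and no separation.

**Lemma 4.1.** *Let $\nu$ be a complex measure with at most $2n$ supports, all in $B$. Then for every $f\in\Pi_{2n+1}$,*

$$
\Bigl|\int f\,\mathrm d\nu\Bigr|\le C\|f\|\sup_{|\omega|\le1}|\mathcal F\nu(\omega)|.
$$

*Proof.* For a unit vector $u$, the function $\psi(t)=\mathcal F\nu(tu)$ solves an equation $\prod_{l=1}^{2n}(\partial_t-\mathrm i\lambda_l)\psi=0$, with real $\lambda_l$ satisfying $|\lambda_l|\le(n-1)\pi/2$.

For solutions of such equations, $\max_{[-1,1]}|\psi|$ depends continuously on $(\lambda_l)$ and on the initial data $(\psi^{(l)}(0))_{l<2n}$. It is positive when the initial data form a unit vector. By compactness, $|\psi^{(l)}(0)|\le C\max_{[-1,1]}|\psi|$ for $l<2n$. The equation extends this bound to $l\le2n+1$.

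Finally, $\psi^{(l)}(0)=\mathrm i^l\int(u\cdot x)^l\,\mathrm d\nu$, and a fixed finite set of the powers $(u\cdot x)^l$ spans $\Pi_{2n+1}$. ∎

The next lemma is the source of the exponent $n-1$. As in the Buchberger–Möller construction [17] and Kötter's interpolation algorithm [11], we impose the vanishing conditions one point at a time. We keep track of a determinant that loses only one factor at each step.

**Lemma 4.2.** *Let $p_1,\dots,p_{n-1}\in\mathbb R^k$ satisfy $0<|p_i|\le(n-1)\pi$. There are $L,g_1,\dots,g_{k-1}\in\Pi_n$, all vanishing at every $p_i$, such that $L(0)=1$, $g_a(0)=0$, the gradients $\nabla g_a(0)$ are orthonormal, and*

$$
\|L\|\prod_{a=1}^{k-1}\|g_a\|\le C\prod_{i=1}^{n-1}|p_i|^{-1}.
$$

*Since each $\|g_a\|\ge1$, the same bound holds for $\|L\|\max_a\|g_a\|$.*

*Proof.* Write $Jf=(f(0),\nabla f(0))\in\mathbb R^{k+1}$. For a $k$-tuple $F=(f_1,\dots,f_k)$ of polynomials, define $D(F)\in\mathbb R^k$ by

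$$
D(F)\cdot\xi=\det\bigl[(0,\xi),Jf_1,\dots,Jf_k\bigr],\qquad\xi\in\mathbb R^k .
$$

This is alternating and multilinear in $F$. For a $k$-dimensional space $V$ of polynomials, the number $\Delta(V)=|D(F)|$ is therefore the same for all orthonormal bases $F$ of $V$. For an arbitrary basis, Hadamard's inequality gives

$$
\Delta(V)\ge|D(F)|\Big/\prod_a\|f_a\|. \tag{4.1}
$$

We construct $k$-dimensional spaces $V_i\subset\Pi_{i+1}$ whose elements vanish at $p_1,\dots,p_i$. Start with $V_0=\operatorname{span}(1,x_1,\dots,x_{k-1})$, for which $\Delta(V_0)=1$.

Suppose $V_{i-1}$ is given with $\Delta(V_{i-1})>0$. Choose an orthonormal basis $F$ of it in which $f_2,\dots,f_k$ vanish at $p_i$. For a unit vector $\xi$, put

$$
\tilde f_1(x)=\xi\cdot(x-p_i)\,f_1(x),\qquad \tilde F=(\tilde f_1,f_2,\dots,f_k).
$$

Then $J\tilde f_1=-(\xi\cdot p_i)Jf_1+f_1(0)\,(0,\xi)$. In the determinant $D(\tilde F)\cdot\xi$, the second term repeats the first column and drops out. Thus

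$$
D(\tilde F)\cdot\xi=-(\xi\cdot p_i)\,\bigl(D(F)\cdot\xi\bigr).
$$

The lines spanned by $p_i$ and $D(F)$ make an angle of at most $\pi/2$. Taking $\xi$ along the bisector of that angle gives $|D(\tilde F)|\ge\frac12|p_i|\,\Delta(V_{i-1})>0$. So $V_i=\operatorname{span}\tilde F$ has dimension $k$. Since $\|\tilde f_1\|\le C$, (4.1) gives $\Delta(V_i)\ge c|p_i|\,\Delta(V_{i-1})$.

We arrive at $V=V_{n-1}\subset\Pi_n$ with $\Delta(V)\ge c\prod_i|p_i|$. Choose an orthonormal basis of $V$ in which $f_2,\dots,f_k$ vanish at $0$. By the singular value decomposition of $f\mapsto\nabla f(0)$ on their span, we may also assume that their gradients at $0$ are pairwise orthogonal. Then

$$
\Delta(V)=|f_1(0)|\prod_{a=2}^k|\nabla f_a(0)|,
$$

and none of these factors is zero. Set $L=f_1/f_1(0)$ and $g_a=f_{a+1}/|\nabla f_{a+1}(0)|$. The product of their norms is $1/\Delta(V)$. ∎

The last lemma is the implicit function theorem with a uniform radius.

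**Lemma 4.3.** *Let $g=(g_1,\dots,g_{k-1})$ have components in $\Pi_n$, with $g(0)=0$ and orthonormal gradients at $0$. Put $\rho=c/\max_a\|g_a\|$, with $c\le1$ small enough. There is a $\rho$-regular arc $\gamma(t)=tv+\varphi(t)$ such that*

$$
|x-\gamma(v\cdot x)|\le2|g(x)|\qquad\text{for all }x\in\mathbb R^k\text{ with }|x|<\rho .
$$

*Proof.* Complete the gradients to an orthonormal basis by a unit vector $v$. Use the coordinates $t=v\cdot x$ and $z=(\nabla g_a(0)\cdot x)_a$. Then $g(t,z)=z-R(t,z)$, where $R$ has no constant or linear terms.

On the complex domain $|t|\le\rho$, $|z|\le\rho$, the derivative of $R$ has operator norm at most $C\rho\max_a\|g_a\|\le1/2$. In particular $|R|\le\rho$ there. So for each $t$, the map $z\mapsto R(t,z)$ is a contraction of the ball $|z|\le\rho$. Its fixed point $\varphi(t)$ is the uniform limit of the iterates starting from $0$. Hence $\varphi$ is holomorphic, real for real $t$, and zero at $0$.

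Differentiating $\varphi=R(t,\varphi)$ gives $\varphi'(0)=0$ and $|\varphi'|\le\frac12(1+|\varphi'|)$, so $|\varphi'|\le1$. Finally,

$$
|z-\varphi(t)|\le|g(t,z)|+|R(t,z)-R(t,\varphi(t))|\le|g(t,z)|+\tfrac12|z-\varphi(t)|,
$$

which is the required estimate. ∎
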